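# The Last Iterate of Stochastic Gradient Descent Attains the Minimax Risk for Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Lei [10] proved that stochastic gradient descent (SGD) on a shallow ReLU network has logistic risk $\widetilde O(1/(n\gamma^2))$, on average over its iterates, if the data are separable by the neural tangent kernel (NTK) with margin $\gamma$. This bound does not cover the network that SGD finally returns, and it hides several logarithmic factors. We determine the minimax risk of the problem, up to a constant at each fixed confidence level, for every convex, nonincreasing and Lipschitz loss. We show that the *last iterate* attains it after $n$ steps of SGD with a large, linearly decaying step size. For the logistic loss the rate is $\Theta(\log(n\gamma^2)/(n\gamma^2))$, no learner can avoid the logarithm, and the width required in [10] drops from $\log^8n/\gamma^8$ to $\log^2n/\gamma^8$. For losses with tail $a^{-\alpha}$ the gain is polynomial: the exponent of $1/n$ improves from $\alpha/(\alpha+2)$ to the optimal $\alpha/(\alpha+1)$.

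## 1 Introduction

Ji and Telgarsky [7] showed that ReLU networks of polylogarithmic width learn NTK-separable data. Lei et al. [8] obtained the fast rate $\widetilde O(1/(n\gamma^2))$ for gradient descent (GD), and Liu and Lei [10, Theorem 11] obtained it for SGD that samples with replacement from a fixed training set.

The theorem of [10] leaves three questions open. First, it bounds the average risk along the trajectory, whereas one normally keeps the last iterate. Second, its proof gives the rate $\log^5n\,\log m/(n\gamma^2)$ at width $m\gtrsim\log^8n/\gamma^8$, after at least order $n\log n$ steps. The true order of the optimal risk is therefore not identified. Third, the proof uses the logistic loss. For losses with heavier tails, the general bounds of [10] lose a power of $n$.

We answer all three questions. For a loss $\ell$, let $\lambda_\varepsilon$ solve $\ell(\lambda)=\varepsilon\lambda$, and put $\psi(\varepsilon)=\varepsilon\lambda_\varepsilon$.

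1. **Last iterate.** After $n$ steps, the last iterate of SGD has risk $O\big(\psi(\log(1/\delta)/(n\gamma^2))\big)$ with probability $1-5\delta$ (Theorem 5). The constant is universal. We need neither smoothness of the loss nor a neuron-wise bound on the separator.
2. **Matching lower bound.** Every learner incurs risk $\Omega\big(\psi((\gamma^{-2}+\log(1/\delta))/n)\big)$ on some NTK-separable distribution (Theorem 7). Theorem 5 is thus optimal for each fixed $\delta$. With a constant step size and clipped outputs, the average risk of SGD matches the lower bound in $n$, $\gamma$ and $\delta$ simultaneously (Theorem 6).
3. **Any number of passes.** For the logistic loss we also treat every step size and every horizon (Theorem 9). This result contains Theorem 11 of [10] at a smaller width.

Section 2 discusses earlier work and Section 3 fixes the setting. The results are in Section 4, followed by a conclusion in Section 5. The appendix contains the proofs.

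## 2 Related Work

**Optimization analysis.** The width $\log^2n/\gamma^8$ appears in [7] for GD and one-pass SGD, under a neuron-wise bound on the separator. Munteanu et al. [12] obtain a smaller width for a differently scaled network. Wu et al. [18] handle large step sizes by combining convexity with the perceptron argument of Novikoff [13], and we use this idea. Emmanouilidis et al. [6] bound the training loss of large-step SGD on linearly separable data, for linear models and for networks with smooth leaky activations.

Linear decay gives optimal last-iterate rates for convex Lipschitz problems, as shown by Zamani and Glineur [19], Defazio et al. [4] and, with high probability, Z. Liu and Zhou [11]. Our potential function adapts the reduction of [4]. Fast last-iterate rates for smooth convex problems under interpolation are given in [1, 16]. These results need convexity in the parameters, which ReLU networks lack.

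**Generalization analysis.** The bounds of [8, 10] rest on the optimistic Rademacher bound of Srebro et al. [17]. For linear predictors, Schliserman and Koren [14, 15] obtain $\log^2n/(n\gamma^2)$ for exponential tails and $(n\gamma^2)^{-\alpha/(\alpha+2)}$ for polynomial tails. In [15] they show that these rates are tight for GD over a class of smooth losses, and they ask whether Lipschitz losses allow better rates. Our proofs apply to linear predictors as well, so they answer this question for SGD.

The closest upper bound is due to Wu et al. [18]. For *linear* logistic regression, their bound on the *average* risk of *one-pass* SGD becomes $O(\log(n\gamma^2)/(n\gamma^2))$ at step size $\log(n\gamma^2)$. We are not aware of an earlier matching lower bound, or of this rate for a last iterate or for a ReLU network.

## 3 Problem Setup

Let $S=\{\mathbf z_i=(\mathbf x_i,y_i)\}_{i=1}^n$, $n\ge2$, be drawn i.i.d. from a distribution $\rho$ on $\mathbb R^d\times\{\pm1\}$. As in [10], the network is
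$$\Phi(\mathbf W;\mathbf x)=\sum_{j=1}^m a_j\sigma(\mathbf w_j^\top\mathbf x),\qquad \sigma(u)=\max\{u,0\},\qquad |a_j|=1/\sqrt m,$$
and only $\mathbf W=(\mathbf w_1,\dots,\mathbf w_m)$ is trained. The $j$-th block of $\nabla\Phi(\mathbf W;\mathbf x)$ is $a_j\mathbb I[\mathbf w_j^\top\mathbf x\ge0]\,\mathbf x$. We write
$$f(\mathbf W;\mathbf z)=\ell(y\Phi(\mathbf W;\mathbf x)),\qquad F_S(\mathbf W)=\frac1n\sum_{i=1}^nf(\mathbf W;\mathbf z_i),\qquad F(\mathbf W)=\mathbb E_{\mathbf z\sim\rho}f(\mathbf W;\mathbf z).$$

**Assumption 1.** The loss $\ell:\mathbb R\to\mathbb R_+$ is convex, nonincreasing and $1$-Lipschitz. Its right derivative is denoted by $-g$, and $g(0)>0$.

Thus $g$ is nonincreasing with values in $[0,1]$.

**Assumption 2.** All inputs satisfy $\|\mathbf x\|=1$.

**Definition 1 (Initialization).** The width $m$ is even. For $j\le m/2$, draw $\mathbf w_{1,j}\sim N(0,I_d)$ independently of each other and of $S$. Set $\mathbf w_{1,j+m/2}=\mathbf w_{1,j}$ and $a_{j+m/2}=-a_j$.

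Since $\Phi(\mathbf W_1;\cdot)=0$, the Cauchy–Schwarz inequality gives $|\Phi(\mathbf W;\mathbf x)|\le\|\mathbf W-\mathbf W_1\|$. Hence
$$f(\mathbf W;\mathbf z)\le\ell(0)+\|\mathbf W-\mathbf W_1\|.\tag{3.1}$$

**Definition 2 (Stochastic gradient descent).** Draw $i_1,\dots,i_T$ uniformly from $[n]$, independently of each other and of $(\mathbf W_1,S)$. Set
$$\mathbf W_{t+1}=\mathbf W_t+\eta_t\,g\big(y_{i_t}\Phi(\mathbf W_t;\mathbf x_{i_t})\big)\,y_{i_t}\nabla\Phi(\mathbf W_t;\mathbf x_{i_t}).$$
The *constant schedule* is $\eta_t=\eta$. The *linear schedule* is $\eta_t=\eta(1-t/T)$.

**Definition 3 (Rate function).** For $\varepsilon>0$, let $\lambda_\varepsilon$ be the unique positive solution of $\ell(\lambda)=\varepsilon\lambda$, and let $\psi(\varepsilon)=\varepsilon\lambda_\varepsilon=\ell(\lambda_\varepsilon)$.

The function $\psi(\varepsilon)$ is nondecreasing and $\psi(\varepsilon)/\varepsilon$ is nonincreasing. Also, $\ell(\lambda)\le\varepsilon\lambda$ for all $\lambda\ge\lambda_\varepsilon$.

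Throughout, $\gamma\in(0,1]$, $\delta\in(0,1/50]$ and $L=\log(1/\delta)$. All norms are Euclidean, and $\lesssim$ hides only universal constants. We have not optimized numerical constants.

## 4 Main Results

We first bound the empirical risk, then transfer the bound to the population, and finally compare it with a lower bound. The analysis has one free parameter, a *target margin* $\lambda>0$. We put $R=\lambda/\gamma$ and use the width condition
$$m\ \ge\ \max\Big\{\frac{(6416\,\lambda)^2}{\gamma^8},\ \frac{16\log(n/\delta)}{\gamma^2}\Big\}.\tag{4.1}$$

### 4.1 Optimization Analysis

Let $\phi_i=y_i\nabla\Phi(\mathbf W_1;\mathbf x_i)$, so that $\|\phi_i\|\le1$. Let $N_i=\{j\in[m]:|\mathbf w_{1,j}^\top\mathbf x_i|\le\gamma^2/16\}$. The following estimate is standard (compare [7]).

**Lemma 1.** *Under Assumption 2 and (4.1), with probability at least $1-\delta$ we have $|N_i|\le\gamma^2m/4$ for all $i\in[n]$.*

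**Definition 4 (Event $E$).** The pair $(\mathbf W_1,S)$ belongs to $E$ if

(i) $|N_i|\le\gamma^2m/4$ for all $i\in[n]$, and

(ii) some unit vector $\mathbf v$ satisfies $\langle\phi_i,\mathbf v\rangle\ge\gamma$ for all $i\in[n]$.

**Theorem 2 (Optimization).** *Let Assumptions 1, 2 and (4.1) hold, and fix $(\mathbf W_1,S)\in E$. Suppose that $\eta\le\lambda$ and $\eta T\ell(\lambda)\le R^2$.*

*(a) Under the constant schedule, for every sequence of indices,*
$$\max_{t\le T+1}\|\mathbf W_t-\mathbf W_1\|\le600R,\qquad\frac1T\sum_{t=1}^Tf(\mathbf W_t;\mathbf z_{i_t})\le\frac{4R^2}{\eta T}.$$

*(b) Under the linear schedule with $\eta\le\lambda/L$, with probability at least $1-\delta$ over the indices,*
$$\max_{t\le T+1}\|\mathbf W_t-\mathbf W_1\|\le600R,\qquad F_S(\mathbf W_{T+1})\le\frac{15000R^2}{\eta T}.$$

**Remark 1.** The analysis of [10] uses approximate convexity of $F_S$ in the weights. We instead follow the $n$ margins, in which the loss is exactly convex. The margins evolve according to a kernel that stays within $\gamma^2/2$ of the initial kernel in every entry, and separability absorbs an error of that size. The step size may be of order $\lambda$, which turns $R^2/(\eta T)$ into a bound that is linear in $\lambda$ instead of quadratic.

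### 4.2 Generalization Analysis

The uniform convergence argument of [10] costs $R^2/n=\lambda^2/(n\gamma^2)$, which would undo this gain. We avoid it through the out-of-bag principle of Breiman [2]. After a bounded number of passes, a constant fraction of $S$ has never been drawn. These examples are independent of the trajectory, yet they count in $F_S$.

**Lemma 3.** *Let $T=Pn$ with $P\in\mathbb N$ and $n\ge2P\,16^PL$. Let $h$ be a function of $\mathbf z$ with values in $[0,b]$ that is determined by $\mathbf W_1$ and $(i_t,\mathbf z_{i_t})_{t\le T}$. With probability at least $1-2\delta$,*
$$\mathbb E_{\mathbf z\sim\rho}h(\mathbf z)\le4^P\Big(\frac3n\sum_{i=1}^nh(\mathbf z_i)+\frac{4bL}n\Big).$$

For arbitrarily many passes we use the following known bound. It combines Lemmas 17 and 19 of [10], which come from [9] and [17], with the range bound (3.1). Only Theorem 9 depends on it.

**Lemma 4 ([9, 10, 17]).** *Let $\ell$ be the logistic loss, let Assumption 2 hold, and fix $\mathbf W_1$ and $B\ge1$. With probability at least $1-\delta$ over $S$, every $\mathbf W$ with $\|\mathbf W-\mathbf W_1\|\le B$ satisfies*
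$$F(\mathbf W)\lesssim F_S(\mathbf W)+\frac{B^2\log^3n\,\log m}{n}+\frac{BL}{n}.$$

### 4.3 NTK Separability

**Assumption 3.** Condition (ii) of Definition 4 holds with probability at least $1-\delta$ over $(\mathbf W_1,S)$.

This is weaker than Assumption 4 of [10]. That assumption asks for a unit vector that separates $\rho$-almost every example and whose $m$ blocks have norm at most a small number $\beta$.

**Theorem 5 (Risk of the last iterate).** *Let Assumptions 1–3 hold and let $\varepsilon=L/(n\gamma^2)\le1/32$. Take any $\lambda\ge\lambda_\varepsilon$ and any width satisfying (4.1). Run SGD for $T=n$ steps under the linear schedule with $\eta=\lambda/L$. With probability at least $1-5\delta$,*
$$F(\mathbf W_{n+1})\lesssim\frac{\lambda\log(1/\delta)}{n\gamma^2}.$$
*In particular, $\lambda=\lambda_\varepsilon$ gives $F(\mathbf W_{n+1})\lesssim\psi(\varepsilon)$.*

The next result concerns the quantity studied in [10], the average risk under a constant step size. Let $\bar F(\mathbf W)$ be the risk of the predictor obtained by clipping $\Phi(\mathbf W;\cdot)$ to $[-\lambda,\lambda]$, and let
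$$\varepsilon_*=\frac{\gamma^{-2}+\log(1/\delta)}{n}.$$

**Theorem 6 (Constant step size).** *Let Assumptions 1–3 hold and let $\varepsilon_*\le1/32$. Take any $\lambda\ge\lambda_{\varepsilon_*}$ and any width satisfying (4.1). Run SGD for $T=n$ steps with the constant step size $\eta=\lambda/(1+\gamma^2L)$. Each of the following holds with probability at least $1-5\delta$:*
$$\frac1n\sum_{t=1}^nF(\mathbf W_t)\lesssim\frac{\lambda}{n\gamma^2}+\frac{\lambda L}{n\gamma},\qquad\qquad\frac1n\sum_{t=1}^n\bar F(\mathbf W_t)\lesssim\lambda\varepsilon_*.$$

For $\lambda=\lambda_{\varepsilon_*}$ the second bound is $\psi(\varepsilon_*)$. No method can do better, whatever its architecture or running time.

**Theorem 7 (Minimax lower bound).** *Let Assumption 1 hold, and suppose that $\gamma\le1/13$, $\varepsilon_*\le1$, $d\ge8n+1$ and $m\ge16\log(8n/\delta)$. Consider any learner, possibly randomized, that maps $(\mathbf W_1,S)$ to a function $\hat h:\mathbb R^d\to\mathbb R$. There is a distribution $\rho$ satisfying Assumptions 2 and 3 such that, with probability at least $6\delta$,*
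$$\mathbb E_{\mathbf z\sim\rho}\,\ell(y\hat h(\mathbf x))\gtrsim g(0)\,\psi(\varepsilon_*).$$
*With probability at least $1-\delta$ over $\mathbf W_1$, this $\rho$ also satisfies Assumption 4 of [10] with $\beta=1/\sqrt m$.*

**Corollary 8.** *Fix $\ell$ and $\delta$. Let $\gamma\le1/13$, $n\gamma^2\ge32L$ and $d\ge8n+1$, and let (4.1) hold with $\lambda=\lambda_\varepsilon$, where $\varepsilon=L/(n\gamma^2)$. Under Assumptions 1–3, the smallest risk that a learner can guarantee with probability $1-5\delta$ is $\Theta(\psi(1/(n\gamma^2)))$. The last iterate in Theorem 5 attains it. In particular:*

| Loss | Minimax risk |
|---|---|
| Logistic, $\log(1+e^{-a})$ | $\Theta\big(\log(n\gamma^2)/(n\gamma^2)\big)$ |
| Hinge, $\max\{1-a,0\}$ | $\Theta\big(1/(n\gamma^2)\big)$ |
| Polynomial, $(1+a/\alpha)^{-\alpha}$ for $a\ge0$ and $1-a$ for $a<0$ | $\Theta\big((n\gamma^2)^{-\alpha/(\alpha+1)}\big)$ |

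**Remark 2.** The polynomial loss satisfies the loss assumption of [10]. The general risk bound there [10, Theorem 6] is at least of order $\|\mathbf W^*-\mathbf W_1\|^2/n+F(\mathbf W^*)$, where $\mathbf W^*$ is a reference model. Since $F(\mathbf W^*)\ge\ell(\|\mathbf W^*-\mathbf W_1\|)$, no reference model brings that bound below order $n^{-\alpha/(\alpha+2)}$. Corollary 8 therefore gains a power of $n$. For this loss, both analyses need a width polynomial in $n$.

**Remark 3.** For the logistic loss one may take $\lambda=\log n$ in Theorem 5, so the step size need not depend on $\gamma$. Theorems 5 and 6 also hold for $T=Pn$ when $n\ge2P\,16^PL$. One divides $\eta$ by $P$, and the same proofs give the bounds with an extra factor $4^P$.

For longer runs we have the following result.

**Theorem 9 (Any step size and any horizon).** *Let $\ell$ be the logistic loss and let Assumptions 2 and 3 hold. For arbitrary $\eta>0$ and $T\ge1$, put $\lambda=\max\{\eta L,\log(e+\gamma^2\eta T)\}$ and assume (4.1). Under the linear schedule, with probability at least $1-4\delta$,*
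$$F(\mathbf W_{T+1})\lesssim\frac{\lambda^2}{\gamma^2\eta T}+\frac{\lambda^2\log^3n\,\log m}{\gamma^2n}+\frac{\lambda L}{\gamma n}.$$
*Under the constant schedule, the same statement holds for $\frac1T\sum_{t=1}^TF(\mathbf W_t)$.*

**Remark 4.** The parameters of [10, Theorem 11] satisfy $\eta L\lesssim1$ and $\eta T\asymp n$, so $\lambda\asymp\log(e+n\gamma^2)$. Theorem 9 then recovers that theorem with $\log^2n$ in place of $\log^8n$ in the width, and with no condition on $\beta$. Table 1 summarizes the comparison.

| Work | Model | Sampling | Iterate | Risk | Width | Gradients |
|---|---|---|---|---|---|---|
| [7] | ReLU | one pass | average | $\widetilde O(1/(n\gamma^2))$ (0–1 error) | $\log^2n/\gamma^8$ | $n$ |
| [18] | linear | one pass | average | $\log(n\gamma^2)/(n\gamma^2)$ | – | $n$ |
| [10] | ReLU | fixed sample | average | $\log^5n\,\log m/(n\gamma^2)$ | $\log^8n/\gamma^8$ | $n\log n$ |
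| Thm. 5 | ReLU | fixed sample | last | $\log(n\gamma^2)/(n\gamma^2)$ | $\log^2n/\gamma^8$ | $n$ |
| Thm. 7 | any | any | any | $\Omega(\log(n\gamma^2)/(n\gamma^2))$ | – | any |

Table 1: Guarantees for training with the logistic loss, at a fixed confidence level.

## 5 Conclusion

Under NTK separability, the minimax risk for a convex, nonincreasing, Lipschitz loss is of order $\psi(1/(n\gamma^2))$. A shallow ReLU network reaches it at the last of $n$ SGD steps. Appendix B lists what remains open.

## A Proofs

Section A.1 derives a pathwise inequality for the margins and proves Theorem 2. Section A.2 proves the out-of-bag lemma. Section A.3 combines the two and establishes the lower bound.

### A.1 Proofs on Optimization

We use one martingale inequality. It rests on an elementary bound for the logarithm that is familiar from [3]. Here $\mathbb E_t$ denotes expectation given the past before step $t$.

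**Lemma 10.** *Let $X_1,\dots,X_T$ be adapted, and let $\theta>0$ satisfy $\theta|X_t|\le1/2$ for all $t$. With probability at least $1-\delta$,*
$$\sum_t\mathbb E_tX_t\le\sum_tX_t+\theta\sum_tX_t^2+\frac L\theta.\tag{A.1}$$
*In particular, if $0\le X_t\le b$, then with probability at least $1-\delta$,*
$$\sum_t\mathbb E_tX_t\le\frac32\sum_tX_t+2bL.\tag{A.2}$$

*Proof.* The function $\log(1-y)+y+y^2$ vanishes at $0$ and has derivative $y(1-2y)/(1-y)$. It is therefore nonnegative for $y\le1/2$. This gives
$$\mathbb E_te^{-\theta X_t-\theta^2X_t^2}\le1-\theta\,\mathbb E_tX_t\le e^{-\theta\,\mathbb E_tX_t}.$$
Thus $\exp\sum_t(\theta\,\mathbb E_tX_t-\theta X_t-\theta^2X_t^2)$ has expectation at most $1$, and Markov's inequality gives (A.1). Taking $\theta=1/(2b)$ gives (A.2). ∎

*Proof of Lemma 1.* Condition on $S$. Since $\mathbf w_{1,j}^\top\mathbf x_i$ is standard normal, $|N_i|/2$ is binomial with $m/2$ trials and success probability at most $\gamma^2/16$. Hence $\mathbb Ee^{|N_i|/2}\le e^{(e-1)\gamma^2m/32}\le e^{\gamma^2m/16}$. Markov's inequality gives $\Pr(|N_i|>\gamma^2m/4)\le e^{-\gamma^2m/16}\le\delta/n$. A union bound completes the proof. ∎

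**Margin dynamics.** Write $\eta_t=\eta r_{t+1}$, where $r_t=1$ for the constant schedule and $r_t=1-(t-1)/T$ for the linear schedule. Define
$$\mu_t(i)=y_i\Phi(\mathbf W_t;\mathbf x_i),\qquad q_t=\eta\,g(\mu_t(i_t))\in[0,\eta],\qquad Q_t=\sum_{k<t}q_k,\qquad\mathbf U_t=\sum_{k<t}q_k\phi_{i_k},$$
and
$$K_t(i)=\frac{y_iy_{i_t}\mathbf x_i^\top\mathbf x_{i_t}}{m}\sum_{j=1}^m\mathbb I[\mathbf w_{t,j}^\top\mathbf x_{i_t}\ge0]\int_0^1\mathbb I\big[((1-s)\mathbf w_{t,j}+s\mathbf w_{t+1,j})^\top\mathbf x_i\ge0\big]\,ds.$$
Integrating $\sigma'$ along the segment traversed by each neuron gives the exact identity
$$\mu_{t+1}(i)=\mu_t(i)+r_{t+1}q_tK_t(i).\tag{A.3}$$
Let $c_t(i)=\sum_{k<t}q_kK_k(i)$. Under the constant schedule $c_t=\mu_t$, because $\mu_1=0$. For fixed $(\mathbf W_1,S)$, the quantities $\mu_t$, $c_t$ and $\mathbf U_t$ depend only on $i_1,\dots,i_{t-1}$.

Let $\tau$ be the first $t\le T+1$ with $\|\mathbf U_t\|>400R$, and let $\tau=T+1$ if there is none.

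**Lemma 11.** *Under the hypotheses of Theorem 2, the following hold for all $t\le\tau$ and $i\in[n]$:*
$$\gamma Q_t\le\|\mathbf U_t\|,\qquad|c_t(i)|\le\tfrac32\|\mathbf U_t\|,\qquad\|\mathbf W_t-\mathbf W_1\|\le\tfrac32\max_{k\le t}\|\mathbf U_k\|,\tag{A.4}$$
$$\sum_{k<t}q_k\big(\lambda-c_k(i_k)\big)\le\tfrac32R\|\mathbf U_t\|-\tfrac14\|\mathbf U_t\|^2.\tag{A.5}$$

*Proof.* Separability gives $\gamma Q_t\le\langle\mathbf U_t,\mathbf v\rangle\le\|\mathbf U_t\|$, which is the first claim.

For $t\le\tau$ we have $\|\mathbf U_t\|\le400R+\eta\le401R$. By (4.1), every neuron then satisfies
$$\|\mathbf w_{t,j}-\mathbf w_{1,j}\|\le\frac{Q_t}{\sqrt m}\le\frac{401\lambda}{\gamma^2\sqrt m}\le\frac{\gamma^2}{16}.$$
So, up to time $\tau$, a neuron $j\notin N_i$ keeps its initial activation on $\mathbf x_i$, also between consecutive iterates. Consequently, for $k<\tau$,
$$|K_k(i)-\langle\phi_{i_k},\phi_i\rangle|\le\frac{|N_i|+|N_{i_k}|}{m}\le\frac{\gamma^2}2,\qquad\|y_{i_k}\nabla\Phi(\mathbf W_k;\mathbf x_{i_k})-\phi_{i_k}\|\le\sqrt{\frac{|N_{i_k}|}m}\le\frac\gamma2.\tag{A.6}$$
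The first inequality in (A.6) yields, for $t\le\tau$,
$$|c_t(i)-\langle\mathbf U_t,\phi_i\rangle|\le\tfrac12\gamma^2Q_t\le\tfrac12\|\mathbf U_t\|.\tag{A.7}$$
This proves the second claim in (A.4).

By the second inequality in (A.6), $\mathbf W_t-\mathbf W_1$ lies within distance $\gamma Q_t/2\le\|\mathbf U_t\|/2$ of
$$\sum_{k<t}r_{k+1}(\mathbf U_{k+1}-\mathbf U_k)=r_t\mathbf U_t+\sum_{k<t}(r_k-r_{k+1})\mathbf U_k.$$
The right side is a convex combination of $\mathbf U_1,\dots,\mathbf U_t$. This proves the third claim.

To prove (A.5), expand $\|\mathbf U_{k+1}\|^2$ and sum over $k$ to obtain
$$\sum_{k<t}q_k\langle\mathbf U_k,\phi_{i_k}\rangle=\tfrac12\|\mathbf U_t\|^2-\tfrac12\sum_{k<t}q_k^2\|\phi_{i_k}\|^2\ge\tfrac12\|\mathbf U_t\|^2-\tfrac\eta2Q_t.$$
Using (A.7) and $\sum_{k<t}q_kQ_k\le Q_t^2/2$, we get
$$\sum_{k<t}q_kc_k(i_k)\ge\tfrac12\|\mathbf U_t\|^2-\tfrac\eta2Q_t-\tfrac14\gamma^2Q_t^2\ge\tfrac14\|\mathbf U_t\|^2-\tfrac\eta2Q_t.$$
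Since $(\lambda+\eta/2)Q_t\le\frac32R\|\mathbf U_t\|$, inequality (A.5) follows. ∎

*Proof of Theorem 2(a).* Put $u=\|\mathbf U_\tau\|$. Convexity gives $\ell(a)\le\ell(\lambda)+g(a)(\lambda-a)$ for every $a$. Since $c_t=\mu_t$, inequality (A.5) implies
$$0\le\eta\sum_{t<\tau}\ell(\mu_t(i_t))\le\eta T\ell(\lambda)+\tfrac32Ru-\tfrac14u^2\le R^2+\tfrac32Ru-\tfrac14u^2.$$
The right side is negative for $u>400R$. Hence $\tau=T+1$ and $\|\mathbf U_t\|\le400R$ for all $t\le T+1$, and (A.4) gives the distance bound. The right side never exceeds $4R^2$, which gives the loss bound. ∎

*Proof of Theorem 2(b).*

**Step 1: A potential that ends at the last iterate.** Define
$$p_t(i)=\mu_t(i)+r_t\big(\lambda-c_t(i)\big),\qquad A_t=\frac1n\sum_{i=1}^n\ell(p_t(i)).$$
Since $r_1=1$ and $r_{T+1}=0$, we have $A_1=\ell(\lambda)$ and $A_{T+1}=F_S(\mathbf W_{T+1})$. By (A.3), the terms involving $K_t$ cancel in $p_{t+1}$. Omitting the argument $i$,
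$$p_{t+1}=\mu_t+r_{t+1}(\lambda-c_t)=p_t-\frac{\lambda-c_t}T.$$
It follows that
$$\ell(p_{t+1})-\ell(p_t)\le g(p_{t+1})\frac{\lambda-c_t}T\le g(\mu_t)\frac{\lambda-c_t}T.$$
The first inequality is convexity. For the second, if $\lambda\ge c_t$ then $p_{t+1}\ge\mu_t$, so $g(p_{t+1})\le g(\mu_t)$. If $\lambda<c_t$, then $g(p_{t+1})\ge g(\mu_t)$ and the common factor is negative. Averaging over $i$ gives
$$\eta T(A_{t+1}-A_t)\le\mathbb E_t\big[q_t(\lambda-c_t(i_t))\big].\tag{A.8}$$

**Step 2: Concentration.** Let $X_t=q_t(\lambda-c_t(i_t))\,\mathbb I[t<\tau]$ and $u=\|\mathbf U_\tau\|$. The event $\{t<\tau\}$ is determined by $i_1,\dots,i_{t-1}$. Summing (A.8) over $t<\tau$ therefore gives
$$\eta TA_\tau\le R^2+\sum_{t=1}^T\mathbb E_tX_t.$$
By (A.4), $|X_t|\le(\lambda+600R)q_t\le800Rq_t$. Choose $\theta=L/(10^4R^2)$. Since $\eta L\le\lambda\le R$, we have $\theta|X_t|\le1/2$ and
$$\theta\sum_tX_t^2\le64L\eta\,Q_\tau\le64Ru.$$
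Now apply (A.1), and bound $\sum_tX_t$ by (A.5) at time $\tau$. With probability at least $1-\delta$,
$$0\le\eta TA_\tau\le10001R^2+66Ru-\tfrac14u^2.\tag{A.9}$$

**Step 3: Removing the stopping time.** The right side of (A.9) is negative for $u\ge400R$. On the event (A.9) we thus have $\tau=T+1$ and $\|\mathbf U_t\|\le400R$ for all $t\le T+1$. The distance bound follows from (A.4). Maximizing (A.9) over $u$ gives
$$\eta TF_S(\mathbf W_{T+1})\le(10001+66^2)R^2\le15000R^2.\qquad∎$$

### A.2 Proofs on Generalization

*Proof of Lemma 3.* Let $I=[n]\setminus\{i_1,\dots,i_T\}$. Then $\mathbb E|I|=n(1-1/n)^{Pn}\ge4^{-P}n$. Changing one index changes $|I|$ by at most one, so McDiarmid's inequality gives
$$\Pr\big(|I|<4^{-P}n/2\big)\le\exp\Big(-\frac n{2P\,16^P}\Big)\le\delta.$$
Condition on $\mathbf W_1$ and $(i_t,\mathbf z_{i_t})_{t\le T}$. This fixes $h$ and $I$, while the examples $(\mathbf z_i)_{i\in I}$ remain i.i.d. with law $\rho$. By (A.2), with conditional probability at least $1-\delta$,
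$$|I|\,\mathbb E_{\mathbf z}h(\mathbf z)\le\frac32\sum_{i\in I}h(\mathbf z_i)+2bL\le\frac32\sum_{i=1}^nh(\mathbf z_i)+2bL.$$
A union bound and division by $|I|$ complete the proof. ∎

### A.3 Proofs on NTK Separability

In Theorems 5, 6 and 9, Assumption 3 and Lemma 1 give $\Pr(E)\ge1-2\delta$. Lemmas 3 and 4 are always applied without conditioning on $E$, and the events are then intersected.

In Theorems 5 and 6 we have $\ell(\lambda)\le\lambda$, so $\ell(0)\le2\lambda\le2R$. By (3.1),
$$\|\mathbf W-\mathbf W_1\|\le600R\quad\Longrightarrow\quad\sup_{\mathbf z}f(\mathbf W;\mathbf z)\le602R.\tag{A.10}$$

*Proof of Theorem 5.* With $\eta=\lambda/L$ and $T=n$ we have $R^2/(\eta T)=\lambda\varepsilon\ge\ell(\lambda)$, so Theorem 2(b) applies. With probability at least $1-3\delta$,
$$\|\mathbf W_{n+1}-\mathbf W_1\|\le600R,\qquad F_S(\mathbf W_{n+1})\le15000\lambda\varepsilon.$$
On this event, (A.10) shows that $h=\min\{f(\mathbf W_{n+1};\cdot),602R\}$ equals $f(\mathbf W_{n+1};\cdot)$.

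The condition $\varepsilon\le1/32$ implies $n\ge32L$, so Lemma 3 applies to $h$ with $P=1$. With probability at least $1-5\delta$,
$$F(\mathbf W_{n+1})\le12F_S(\mathbf W_{n+1})+16\cdot602\,\frac{RL}n\lesssim\lambda\varepsilon,$$
where we used $RL/n=\gamma\lambda\varepsilon$. ∎

*Proof of Theorem 6.* Here $\eta\le\lambda$, $n\ge32L$ and $R^2/(\eta n)=\lambda\varepsilon_*\ge\ell(\lambda)$. Thus Theorem 2(a) applies.

For the first bound, let $b=602R$ and $h_t=\min\{f(\mathbf W_t;\cdot),b\}$. On $E$ we have $h_t=f(\mathbf W_t;\cdot)$ by (A.10). For the second bound, let $h_t$ be the loss of the clipped predictor and let $b=3\lambda\ge\ell(-\lambda)$.

In both cases $0\le h_t\le b$ and $h_t\le f(\mathbf W_t;\cdot)+\ell(\lambda)$. On $E$, Theorem 2(a) therefore gives $\frac1n\sum_th_t(\mathbf z_{i_t})\le5\lambda\varepsilon_*$.

Put $h=\frac1n\sum_{t=1}^nh_t$. Given $(\mathbf W_1,S)$, we have $\mathbb E_th_t(\mathbf z_{i_t})=\frac1n\sum_ih_t(\mathbf z_i)$. By (A.2), with probability at least $1-3\delta$ the event $E$ holds and
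$$\frac1n\sum_{i=1}^nh(\mathbf z_i)\le\frac{15}2\lambda\varepsilon_*+\frac{2bL}n.$$
Lemma 3 now gives $\mathbb E_{\mathbf z}h\lesssim\lambda\varepsilon_*+bL/n$, with total failure probability at most $5\delta$. Substituting the two values of $b$ proves the two claims. ∎

*Proof of Theorem 7.* As in the classical argument of [5], we hide the difficult examples among points that are unlikely to be sampled. We also spread the remaining mass so thinly that most test points are unseen. The learner must then choose between a low margin on most test points and confident errors on the hidden ones.

**Step 1: A family of separable distributions.** Set
$$(k,\pi)=\begin{cases}\big(\lfloor1/(160\gamma^2)\rfloor,\ 1/(4n)\big)&\text{if }\gamma^{-2}\ge L,\\[2pt]\big(1,\ L/(8n)\big)&\text{otherwise.}\end{cases}$$
Since $\gamma\le1/13$ and $\varepsilon_*\le1$, in both cases
$$1\le k\le n,\qquad160k\gamma^2\le1,\qquad\varepsilon_*/2560\le k\pi\le1/4.$$

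Let $\mathbf e_0,\dots,\mathbf e_{8n}$ be orthonormal, and let $\xi_i=(\mathbf e_0+\mathbf e_i)/\sqrt2$ for $i\in[8n]$. For a set $J\subset[8n]$ of size $k$, define $\rho_J$ as follows. Each $\xi_i$ with $i\in J$ has label $-1$ and mass $\pi$. The other points have label $+1$ and share the remaining mass equally.

The vector $\mathbf u=\mathbf e_0-2\sum_{i\in J}\mathbf e_i$ satisfies $\|\mathbf u\|^2\le5k$, and $y\,\mathbf u^\top\mathbf x=1/\sqrt2$ on the support of $\rho_J$. Let $\mathbf v$ have blocks $a_j\mathbf u/\|\mathbf u\|$. It is a unit vector whose blocks have norm $1/\sqrt m$.

By Hoeffding's inequality for the $m/2$ independent pairs, at least $m/4$ neurons are active on every $\xi_i$, except with probability $8ne^{-m/16}\le\delta$. Outside this exceptional event, every point of the support satisfies
$$y\langle\nabla\Phi(\mathbf W_1;\mathbf x),\mathbf v\rangle\ge\frac14\cdot\frac1{\sqrt{10k}}\ge\gamma.$$
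So every $\rho_J$ has the stated separability properties.

**Step 2: The hidden points.** Draw $J$ uniformly, and then draw $S$ from $\rho_J$. Let $V$ be the set of $i\in[8n]$ such that $\xi_i$ does not occur in $S$. Then $|V|\ge7n$. Let $k'=|J\cap V|$, which is determined by $S$.

If $\gamma^{-2}\ge L$, the expected number of negative examples in $S$ is $k/4$. Markov's inequality then gives $\Pr(k'\ge k/2)\ge1/2$. Otherwise $\Pr(k'=k)=(1-\pi)^n\ge e^{-2\pi n}=\delta^{1/4}$. Since $\delta\le1/50$, in both cases
$$\Pr(k'\ge k/2)\ge18\delta.$$

All sets $J$ consistent with $S$ give $S$ the same likelihood. Hence, given $S$, $\mathbf W_1$ and the learner's randomness, $J\cap V$ is a uniformly random subset of $V$ of size $k'$.

Let $a$ be a median of the numbers $(\hat h(\xi_i))_{i\in V}$, and let $Z=|\{i\in J\cap V:\hat h(\xi_i)\ge a\}|$. Conditionally, $0\le Z\le k'$ and $\mathbb EZ\ge k'/2$, so $Z\ge k'/4$ with probability at least $1/3$. Therefore $\Pr(Z\ge k/8)\ge6\delta$.

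**Step 3: The risk.** At least $|V|/2-k\ge5n/2$ positive points satisfy $\hat h\le a$, and their total mass is at least $1/8$. On the event $Z\ge k/8$, monotonicity of $\ell$ gives
$$\mathbb E_{\mathbf z\sim\rho_J}\ell(y\hat h(\mathbf x))\ge\frac{\ell(a)}8+\frac{k\pi}8\ell(-a)\ge\frac{\ell(a)+\varepsilon_*\ell(-a)}{20480}.$$
If $a\le\lambda_{\varepsilon_*}$, then $\ell(a)\ge\psi(\varepsilon_*)$. Otherwise convexity gives $\varepsilon_*\ell(-a)\ge\varepsilon_*g(0)a\ge g(0)\psi(\varepsilon_*)$. So the risk is at least $g(0)\psi(\varepsilon_*)/20480$ with probability at least $6\delta$, on average over $J$. Some fixed $J$ has the same property. ∎

*Proof of Corollary 8.* Put $\varepsilon_0=1/(n\gamma^2)$. The monotonicity properties of $\psi$ give $\psi(\varepsilon)\le L\psi(\varepsilon_0)$ and $\psi(\varepsilon_*)\ge\psi(\varepsilon_0)$. Also $\varepsilon_*\le2\varepsilon\le1$, and (4.1) implies $m\ge16\log(8n/\delta)$ because $\gamma\le1/13$. Theorems 5 and 7 now give the first claim.

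It remains to evaluate $\lambda_s$ for $s\le1/32$. For the logistic loss, $e^{-a}/2\le\ell(a)\le e^{-a}$ for $a\ge0$, which gives $\frac12\log(1/s)\le\lambda_s\le\log(1/s)$. For the hinge loss, $\lambda_s=1/(1+s)$. For the polynomial loss, $\lambda_s(1+\lambda_s/\alpha)^\alpha=1/s$, so $\lambda_s$ is of order $s^{-1/(\alpha+1)}$, with constants depending on $\alpha$. ∎

*Proof of Theorem 9.* We have $R\ge\lambda\ge1$ and $\eta\le\lambda/L$. Moreover $\eta T\ell(\lambda)\le\eta Te^{-\lambda}\le\gamma^{-2}\le R^2$. Both parts of Theorem 2 therefore apply.

For the linear schedule, combine Theorem 2(b) with Lemma 4 for $B=600R$.

For the constant schedule, Theorem 2(a) and (3.1) show that on $E$ all losses along the trajectory are at most $601R$. By (A.2) and $L\le R/\eta$, with probability at least $1-\delta$ over the indices,
$$\frac1T\sum_{t=1}^TF_S(\mathbf W_t)\le\frac{6R^2}{\eta T}+\frac{1202RL}T\lesssim\frac{R^2}{\eta T}.$$
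Apply the uniform bound of Lemma 4 with $B=600R$ to all iterates and average.

In both cases the total failure probability is at most $4\delta$. ∎

## B Future Directions

Three gaps remain. First, the last-iterate bound depends on the product $\gamma^{-2}\log(1/\delta)$, whereas the lower bound and the bound for clipped averages depend on the sum. Second, the sharp rate is proved for a bounded number of passes, and Theorem 9 still carries the logarithmic factors of uniform convergence. Third, we reduce the logarithmic part of the width requirement but keep its dependence on the margin at $\gamma^{-8}$.
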